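\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Lem}[thm]{Lemma}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Local Symmetry: the Curse of Half the Dimension\\ in Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function of $d$ covariates that is invariant under a group with orbits of codimension $s$ can be estimated as quickly as a function of $s$ covariates, even when the group is unknown. Christie and Aston asked what happens when the symmetry is only local, so that the group may change from point to point. We show that with curved orbits the curse of dimensionality returns. For rigid motions, H\"older smoothness $\beta\le1$ and $6\sqrt d\le s=o(d)$, the functions with a local symmetry of codimension $s$ at \emph{every} point have effective dimension $(\frac12+o(1))d$ in integrated risk, over designs with density bounded below. For estimation at a point of local symmetry we find the exact effective dimension for all $\beta$, $s$ and $d$. It is $d-(d-2s+1)/(1+\max(\beta,1))$ if $2s<d$, and $d$ otherwise. No smooth group action is worse than this, and for every such action the dimension $s$ is recovered in integrated risk if the symmetry varies in a Lipschitz manner.
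\end{abstract}

\section{Introduction}

Estimating a $\beta$-H\"older function of $d$ covariates from $n$ noisy observations incurs a squared error of order
\begin{equation}
\phi_n^{\beta,d}=n^{-\frac{2\beta}{2\beta+d}}
\end{equation}
\citep{stone}. We say that a problem has \textit{effective dimension} $k$ if its minimax risk is $\phi_n^{\beta,k}$ up to logarithmic factors. \citet{ca24} proposed symmetry as a general way to lower the effective dimension. If $f$ is invariant under an unknown subgroup of a Lie group $\mathcal G$, with orbits of codimension $s$, they obtain the rate $\phi_n^{\beta,s}$ under conditions on the action and the smoothness.

Their results need one subgroup that works at every point. The first question in their discussion concerns \textit{local} symmetry, where $f$ is constant on a piece of an orbit through each point, but the pieces need not come from a common group. A handwritten digit, for instance, keeps its label under some small deformations, and which ones depends on the digit.

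\begin{eg}[Local Sparsity]
Let $\mathcal G$ be the translations of $\RR^d$. A local symmetry at $x$ is a set of $s$ linear features, chosen for that $x$, such that all nearby points with the same features have the value $f(x)$.
\end{eg}

\begin{eg}[Local Rotations]
Let $\mathcal G=SE(d)$, the group of rigid motions. Suppose that each $x$ has $s$ landmarks in general position such that all points at the same distances from them have the value $f(x)$. Then $f$ is constant on the orbit of $x$ under the rotations fixing the landmarks, which is a sphere of codimension $s$.
\end{eg}

An oracle that knows the orbit at each point can average along it and reach dimension $s$. The candidate orbits form a finite dimensional family, so one might expect to match the oracle up to a logarithm. We show that this can fail by almost $d/2$ dimensions.

The reason is that two orbits through $x$ can each look like part of a level set while suggesting different values of $f(x)$. Only observations close to both can decide between them. If the orbits are curved and tangent, their $h$-neighbourhoods meet in a lens of width $h$ in $2s-1$ directions and $\sqrt h$ in the rest. Its volume is about $h^{d/2+s}$.

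This does not yet give a lower bound for functions that are symmetric at every point. Such a function cannot be freely edited inside a lens, because each new value has to extend along a whole orbit. For integrated risk we also need about $h^{-d/2}$ independent edits, although there is room for only about $h^{-s}$ disjoint tubes around orbits. Our main construction overcomes both obstacles.

\subsection{Related Work}

\subsubsection{Global and Local Structure in Regression}
\citet{tj} give minimax rates for a known group. Unknown global symmetries are treated by \citet{ca23,ca24} and, for finite groups, by \citet{sol}. An unknown global index space costs a logarithm in pointwise risk; see \citet{ser} and the references there. Dimension reduction that varies over the covariate space is studied by \citet{kkl} and \citet{kokot}, and \citet{karjol} give algorithms for discovering local symmetries. We know of no earlier minimax theory for curved orbits that vary freely with the point.

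\subsubsection{Sources of the Methods}
Exponents near $d/2$ are familiar for infinite dimensional families of surfaces. They occur in the entropy of convex bodies \citep{bron} and in the estimation of composite functions with a twice differentiable inner function \citep{jlt}, where the same lenses appear. Here they arise from a finite dimensional family of orbits.

Our upper bounds use pairwise tests between convex hypotheses, following \citet{birge} and \citet{cl}; the new part is the computation of the modulus of continuity. The max--min estimator is modelled on the formula for isotonic regression \citep{rwd}. Splitting the covariates into $\sqrt d$ blocks was suggested by the AND--OR function, whose values can be certified by $\sqrt d$ of its $d$ inputs \citep[see][]{bdw}.

\subsection{Main Contributions}

Write $b=\max(\beta,1)$ and
\begin{equation}\label{eq:kappa}
\kappa=\kappa(s)=\begin{cases} d-\dfrac{d-2s+1}{1+b} & \text{if } 2s<d,\\[4pt] d&\text{if }2s\ge d.\end{cases}
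\end{equation}
For $\beta\le1$ and $2s<d$ this equals $s+(d-1)/2$. We prove the following.
\begin{enumerate}[1)]
\item (Section \ref{ssec:main}) For rigid motions, $\beta\le1$ and $s\ge6\sqrt d$, the minimax integrated risk $R_n(s)$ over functions with a local symmetry of codimension $s$ at every point satisfies
\begin{equation}\label{eq:main}
c\,\phi_n^{\beta,\,d/2-3\sqrt d}\le R_n(s)\le C(\log n)\,\phi_n^{\beta,\,d/2+s}.
\end{equation}
\item (Sections \ref{ssec:upper} and \ref{ssec:point}) For every smooth action and every $\beta$, one estimator attains dimension $\kappa(s)$ at all points of local symmetry, without knowing $s$. For rigid motions this exponent is optimal for all $\beta$, $s$ and $d$.
\item (Section \ref{ssec:bounded}) The curse of dimensionality is present in integrated risk already at $s=2$, and for every $\beta$, if symmetry may fail on a set of probability $n^{-A}$. Here $A\ge1$ is any fixed constant.
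\item (Section \ref{ssec:coherent}) For every smooth action and every $\beta$, dimension $s$ is attained if the symmetry is a Lipschitz function of the point.
\end{enumerate}

\subsection{Other Notation}

We write $|x|$ for the Euclidean norm, $B(x,h)$ for a closed ball, $S^h$ for the closed $h$-neighbourhood of a set $S$, and $U(S)$ for the uniform law on $S$. We put $\tilde\phi_n^{\beta,k}=(\log n/n)^{2\beta/(2\beta+k)}$. Positive constants $c,C$ may change between occurrences. They may depend on the dimensions, the action and the fixed parameters of the function classes, but not on $n$, $f$ or the design. All bounds are for sufficiently large $n$.

\section{Background}

\subsection{The Statistical Problem}

Let $\ell=\lceil\beta\rceil-1$. The \textbf{H\"older class} $\F=\F(L,\beta)$ consists of the functions on $\RR^d$ whose partial derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$. We observe $n$ independent pairs
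\begin{equation}
Y_i=f(X_i)+\epsilon_i,\qquad X_i\sim\mu,\quad\epsilon_i\sim N(0,1),
\end{equation}
with $\epsilon_i$ independent of $X_i$. Errors are measured on $\Omega=B(0,1)$. Put $\B=B(0,2)$. The design $\mu$ belongs to the set $\mathcal P$ of laws with a density $p\ge1/(2\vol\B)$ on $\B$. As in \citet{ca24}, only a lower bound on the design is assumed. The \textbf{uniform design} is $U(\B)$.

\subsection{Group Theory}

Let a Lie group $\mathcal G$ act smoothly on $\RR^d$, and give its Lie algebra $\mathfrak g$ a Euclidean norm. Write $\xi\cdot x$ for the velocity of $\tau\mapsto\exp(\tau\xi)\cdot x$ at $\tau=0$. Fix $r\in(0,1)$ and let $1\le s\le d$. A \textbf{local orbit of codimension $s$} at $x\in\B$ is a set
\begin{equation}
O(x,\mathfrak v)=\{\exp(\xi)\cdot x:\ \xi\in\mathfrak v,\ |\xi|\le r\},
\end{equation}
where $\mathfrak v\subseteq\mathfrak g$ is a subspace of dimension $d-s$ on which $|\xi\cdot x|\ge r|\xi|$. For the orbit of a subgroup, one takes $\mathfrak v$ complementary to the stabiliser algebra of $x$ in the Lie algebra of that subgroup. The inequality keeps the orbit from being too small.

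The admissible pairs $(x,\mathfrak v)$ form a compact set. This has two consequences.
\begin{enumerate}[(G1)]
\item The map $(x,\mathfrak v)\mapsto O(x,\mathfrak v)$ is Lipschitz for the Hausdorff distance. Hence the local orbits have a $\tau$-net with at most $C\tau^{-C}$ elements, for $\tau\le1$.
\item By the inverse function theorem there is $r_1\in(0,1)$ such that each local orbit $O$ at $x$ contains a smooth graph over the $r_1$-ball of its tangent space at $x$. The height above this graph is a map $\Phi_O$ from $B(x,r_1)$ to the $s$-dimensional normal space. It satisfies $\Phi_O(x)=0$ and $y-\Phi_O(y)\in O$, and its derivatives of each order are bounded uniformly in $(x,O)$.
\end{enumerate}

\subsection{Locally Invariant Functions}

Let $\Sym_s(f)$ be the set of $x\in\Omega$ such that $f$ is constant on some local orbit of codimension $s$ at $x$. These sets are closed, and passing to a subspace of $\mathfrak v$ shows that they increase with $s$. Define
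\begin{equation}
\F_s=\{f\in\F:\Sym_s(f)=\Omega\},\qquad
R_n(s)=\inf_{\hat f}\,\sup_{\mu\in\mathcal P}\,\sup_{f\in\F_s}\EE\int_\Omega(\hat f-f)^2\dd\mu .
\end{equation}
Nothing is assumed about how the orbit depends on the point.

\section{Estimation using Local Symmetries}

In this section the smooth action is arbitrary.

\subsection{Point-wise Convergence Rates}\label{ssec:upper}

The key step is to bound how close two functions can be if both are nearly symmetric at $x$ but they disagree there. Put $\theta=1/64$.

\begin{prop}[Modulus of Continuity]\label{prop:mod}
Let $O,O'$ be local orbits of codimension $s$ at $x\in\Omega$, let $f,f'\in\F$, and let $0<\eps\le c$. Suppose that $|f-f(x)|\le\theta\eps$ on $O$, that $|f'-f'(x)|\le\theta\eps$ on $O'$, and that $|f(x)-f'(x)|\ge\eps$. Then, for a constant $c_0>0$,
\begin{equation}\label{eq:mod}
\int_\B(f-f')^2\dd y\ge c_0\,\eps^{2+\kappa/\beta}.
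\end{equation}
If $O=O'$, this holds with $s$ in place of $\kappa$.
\end{prop}

\begin{thm}\label{thm:upper}
Let $\beta>0$ and let $\mu\in\mathcal P$ be known. There is an estimator $\hat f$ such that, for all $s$ and all $f\in\F$,
\begin{equation}\label{eq:upper}
\EE\sup_{x\in\Sym_s(f)}(\hat f(x)-f(x))^2\le C\tilde\phi_n^{\beta,\kappa(s)}.
\end{equation}
An oracle that is given, at each $x\in\Sym_s(f)$, a local orbit of codimension $s$ on which $f$ is constant attains the same bound with $s$ in place of $\kappa(s)$.
\end{thm}

\subsection{Computing a Locally Symmetrised Estimator}

When $\beta\le1$ there is an explicit estimator that does not use the design. Let $h=(\log n/n)^{1/(2\beta+\kappa)}$ and take an $h$-net $\N$ from (G1). Let $\N_x$ consist of its elements within Hausdorff distance $h$ of a local orbit of codimension $s$ at $x$. Let $\bar Y(N,N')$ be the mean of the $Y_i$ with $X_i\in N^{2h}\cap N'^{2h}$. The \textbf{Max--Min Symmetrised Estimator} is
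\begin{equation}
\tilde f(x)=\max_{N\in\N_x}\ \min_{N'\in\N_x}\bar Y(N,N'),
\end{equation}
truncated to $[-L,L]$. Empty means and maxima are set to zero.

\begin{prop}\label{prop:maxmin}
If $\beta\le1$, then $\tilde f$ satisfies (\ref{eq:upper}) for the given $s$, uniformly over $f\in\F$ and $\mu\in\mathcal P$.
\end{prop}

\subsection{Integrated Risk under Coherent Symmetries}\label{ssec:coherent}

Call $f$ \textbf{$a$-coherent} if there is a random local orbit $O$ of codimension $s$, on which $f$ is almost surely constant, with
\begin{equation}\label{eq:coh}
\PP\big(O\cap B(y,h)\neq\emptyset\big)\ge ah^s\qquad\text{for all } y\in\Omega,\ 0<h\le1 .
\end{equation}

\begin{thm}\label{thm:coh}
Let $\beta>0$.
\begin{enumerate}[(a)]
\item Suppose that $f$ is constant on a local orbit $O(z,\mathfrak v_z)$ of codimension $s$ for each $z\in\B$, and that the orthogonal projection onto $\mathfrak v_z$ is $K$-Lipschitz in $z$. Then $f$ is $a$-coherent for some $a=a(K)>0$.
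\item For each $a>0$ there is an estimator with $\EE\int_\Omega(\hat f-f)^2\dd\mu\le C(\log^2n/n)^{2\beta/(2\beta+s)}$ for all $a$-coherent $f\in\F$ and all designs $\mu$.
\end{enumerate}
\end{thm}

\section{Limits of Adaption to Local Symmetries}

From now on $\mathcal G=SE(d)$, and $r$ is smaller than a constant depending on $d$ and the norm on $\mathfrak g$. Every orbit that we use is a product of a flat and of round spheres with radii in $[1,8]$. It is therefore the orbit of a closed connected subgroup, and it contains a local orbit of the same codimension at each of its points in $\Omega$. Our functions are constant on these \emph{entire} orbits. All lower bounds allow the estimator to know the design.

\subsection{Integrated Risk with a Symmetry at Every Point}\label{ssec:main}

\begin{thm}\label{thm:main}
Let $\beta\le1$, and let $m$ be a positive integer with $6m\le s$ and $m(m+3)\le d$. Then
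\begin{equation}
R_n(s)\ge c\,\phi_n^{\beta,\,m^2/2}.
\end{equation}
\end{thm}

\begin{Cor}\label{cor:main}
If $\beta\le1$ and $s\ge6\sqrt d$, then (\ref{eq:main}) holds. When also $s=o(d)$, both bounds correspond to dimension $(\frac12+o(1))d$.
\end{Cor}

The proof uses a $2\times2$ zero-sum game. Its lower and upper values in pure strategies are each determined by three of the four entries, yet they differ when there is no saddle point. We take the entries to be four functions of $x$, any three of which can be held fixed along a large orbit. They are chosen so that the two values differ in many small, separate cells. In each cell we may then use either value, and every point remains symmetric.

The proof also gives a statement that does not involve the design: $\F_s$ contains $\exp(c\eps^{-m^2/(2\beta)})$ functions at mutual distance $\eps$ in the supremum norm on $\Omega$. Remark \ref{rem:so} extends the result to rotations about a fixed point.

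\subsection{Point-wise Risk}\label{ssec:point}

\begin{thm}\label{thm:point}
Let the design be uniform.
\begin{enumerate}[(a)]
\item For all $\beta>0$ and $1\le s\le d$,
\begin{equation}
\inf_{\hat f}\ \sup_{f\in\F:\ 0\in\Sym_s(f)}\EE(\hat f(0)-f(0))^2\ge c\,\phi_n^{\beta,\kappa(s)}.
\end{equation}
\item If $\beta\le1$ and $d\ge4$, then $\inf_{\hat f}\sup_{f\in\F_3}\EE(\hat f(0)-f(0))^2\ge c\,\phi_n^{\beta,(d+3)/2}$.
\end{enumerate}
\end{thm}

Part (a) shows that Theorem \ref{thm:upper} is sharp up to the logarithm. Since $\kappa\to d$ as $\beta\to\infty$, an unknown symmetry at a point saves almost no dimensions for very smooth functions. In part (b) every point is symmetric with codimension three, and the bound is within one dimension of $\kappa(3)$.

\subsection{Integrated Risk with Bounded Codimension}\label{ssec:bounded}

\begin{thm}\label{thm:two}
Let $\beta>0$ and $d\ge6$, and put $D=2\beta+1+d/2$.
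\begin{enumerate}[(a)]
\item For each $n$ there is $\mu\in\mathcal P$ with
$\inf_{\hat f}\sup_{f\in\F}\EE\int_{\Sym_2(f)}(\hat f-f)^2\dd\mu\ge c\,\phi_n^{\beta,d/2-1}$.
For the uniform design the same minimax risk is at least $c\,n^{-(2\beta+2)/D}$.
\item Let $A\ge1$ and $d\ge4\beta A$. For each $n$ there is $\mu\in\mathcal P$ with
\begin{equation}
\inf_{\hat f}\ \sup_{f\in\F:\ \mu(\Omega\setminus\Sym_2(f))\le n^{-A}}\EE\int_\Omega(\hat f-f)^2\dd\mu\ge c\,n^{-2\beta(1+A)/D}.
\end{equation}
\end{enumerate}
\end{thm}

In part (b) with $A>1$, all sample points in $\Omega$ are symmetric with probability tending to one. The oracle has risk $O(\tilde\phi_n^{\beta,2})$, whereas the best exponent of any estimator tends to zero as $d$ grows.

\section{Discussion}

\subsection{The Role of Curvature}

For global symmetries the rate depends on the dimension of the orbits and not on their shape. For local symmetries the shape matters. Two flat local orbits at $x$ share a disc of dimension at least $d-2s$, so the small lenses behind our lower bounds cannot occur for translations. With rotations they do occur, and no estimator can match the oracle. This includes the best locally symmetric estimator of \citet{ca24}. Theorem \ref{thm:coh} gives an assumption, much weaker than global symmetry, that removes the obstruction.

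\subsection{What Remains Open}

Theorem \ref{thm:main} is sharp to leading order when $6\sqrt d\le s=o(d)$. For smaller $s$ it gives an effective dimension of at least $\lfloor s/6\rfloor^2/2$ once $d$ is large. We do not know whether there is an upper bound of order $s^2$ for $R_n(s)$. By Theorem \ref{thm:two}(b), such a bound could not survive an exceptional set of polynomially small probability.

Our lower bounds for $\F_s$ need $\beta\le1$. The designs in Theorem \ref{thm:main} depend on $n$ and are not uniformly bounded above, and we have not determined the integrated rate over $\F_s$ for the uniform design.

\section{Proofs}

\subsection{Proofs in Section 3}

\begin{proof}[Proof of Proposition \ref{prop:mod}]
Take $x$ as the origin, and put $g=f-f'$ and $h=\eps^{1/\beta}$. It suffices to show that $|g|\ge c\eps$ on a subset of $B(0,r_1)$ of volume at least $ch^\kappa$. Taylor's theorem and Lemma \ref{lem:poly} give the following thickening property.
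\begin{itemize}
\item[(T)] If $|g(y)|\ge c'\eps$ and $V$ is a $j$-dimensional subspace, then $|g|\ge c'\eps/4$ on a subset of $(y+V)\cap B(y,h)$ of $j$-dimensional measure at least $ch^j$, where $c$ depends on $c'$.
\end{itemize}
If $2s\ge d$, apply (T) at the origin with $V=\RR^d$. If $O=O'$, then $|g|\ge\eps/2$ on the graph in (G2). Applying (T) in the normal directions and using Fubini's theorem gives volume $ch^s$.

Now let $2s<d$, and put $\Phi=(\Phi_O,\Phi_{O'})$, with values in $\RR^{2s}$. Let $W\subseteq B(0,r_1)$ be a ball of radius $\rho$ in an affine subspace, centred at a zero $z$ of $\Phi$, and suppose that $|\Phi|\le\lambda$ on $W$. We claim that, for a small constant $c_1$,
\begin{equation}\label{eq:claim}
\lambda\rho^{b-1}+\rho^{b+1}\le c_1h^b\quad\Longrightarrow\quad |g|\ge\eps/8\text{ on a fixed fraction of }W .
\end{equation}
Since $z\in O\cap O'$, we have $|g(z)|\ge\eps/2$. If $\beta\le1$, then (G2) gives $|g-g(0)|\le2\theta\eps+C\lambda^\beta$ on $W$. If $\beta>1$, write
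\[
f(y)=f(y-\Phi_O(y))+\Phi_O(y)\cdot\int_0^1\nabla f(y-\tau\Phi_O(y))\dd\tau ,
\]
and similarly for $f'$. This gives $|g-g(0)-\Lambda\cdot\Phi|\le2\theta\eps$, where $\Lambda$ has bounded $(\beta-1)$-H\"older norm. Replacing $\Lambda$ by its Taylor polynomial $\Lambda_0$ at $z$ changes $\Lambda\cdot\Phi$ by at most $C\lambda\rho^{\beta-1}$ on $W$. The smooth function $\Lambda_0\cdot\Phi$ is within $C\rho^{\beta+1}$ of a polynomial of degree $\lceil\beta\rceil$. In both cases $g$ is within $\eps/16$ of such a polynomial on $W$ when $c_1$ is small. Lemma \ref{lem:poly} proves (\ref{eq:claim}).

Put $T=h^{b/(b+1)}$, and let $\sigma$ be the smallest of the $2s$ singular values of $J=D\Phi(0)$.

\emph{Case $\sigma\le T$.} There is a subspace $E$ of dimension $d-2s+1$ on which $J$ has norm at most $T$. On its ball of radius $\rho=c_2T$ we have $|\Phi|\le Cc_2T^2$, so (\ref{eq:claim}) applies for small $c_2$. Applying (T) with $V=E^\perp$ gives volume at least $cT^{d-2s+1}h^{2s-1}=ch^\kappa$.

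\emph{Case $\sigma>T$.} Let $E=\ker J$, which has dimension $d-2s$, and let $J^{-1}$ be the inverse of $J|_{E^\perp}$. Fix $t\in E$ with $|t|\le c_3\sigma$. Since $\|J^{-1}\|=1/\sigma$ and $D^2\Phi$ is bounded, the map $u\mapsto u-J^{-1}\Phi(t+u)$ is a contraction of the ball of radius $c_3\sigma$ in $E^\perp$ when $c_3$ is small. Hence $\Phi$ has a zero $z\in t+E^\perp$ with $|z|\le2c_3\sigma$.

Choose a unit vector $v\in E^\perp$ with $|Jv|=\sigma$. Let $W$ be the segment centred at $z$ with direction $v$ and radius $\rho=c_2h\sigma^{-1/b}$. Then $\rho\le c_2T\le c_2\sigma$, so $|D\Phi\,v|\le C\sigma$ on $W$. Thus (\ref{eq:claim}) applies with $\lambda=C\sigma\rho$. Apply (T) in the other $2s-1$ directions of $E^\perp$ and integrate over $t$. As $d-2s\ge1\ge1/b$, the volume obtained is at least
\[
c\,\sigma^{d-2s-1/b}h^{2s}\ge c\,T^{d-2s-1/b}h^{2s}=c\,T^{d-2s+1}h^{2s-1}=ch^\kappa.\qedhere
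\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $s$ and put $\eps=\eps_s=C_0(\log n/n)^{\beta/(2\beta+\kappa)}$. Choose $\tau=c\eps^{b/\beta}$ so that members of $\F$ vary by at most $\theta\eps/8$ over distance $\tau$. Let $\N$ be a $\tau$-net from (G1), and let $\N_x$ consist of its elements within $\tau$ of a local orbit at $x$. A \emph{hypothesis} is a pair $(N,a)\in\N\times(\theta\eps/8)\ZZ$ for which the set
\[
H(N,a)=\{f'\in\F:\ |f'-a|\le\theta\eps/4\text{ on }N\}
\]
is non-empty. There are at most $n^C$ hypotheses, with $C$ independent of $C_0\ge1$. These sets are convex, and their restrictions to $\B$ are compact in $L^2(\B)$.

Consider two of them, $H$ and $H'$, whose $L^2(\B)$ distance $\Delta$ satisfies $\Delta^2\ge c_0\eps^{2+\kappa/\beta}$. Take a closest pair $f_0\in H$, $f_1\in H'$, and put $w=(f_1-f_0)\mathbf 1_\B$ and
\[
Z=\frac1n\sum_{i=1}^n\Big(Y_i-\frac{f_0(X_i)+f_1(X_i)}2\Big)\frac{w(X_i)}{p(X_i)} .
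\]
Discard $H$ if $Z>0$, and discard $H'$ otherwise. By convexity, $\EE Z\le-\Delta^2/2$ if $f\in H$ and $\EE Z\ge\Delta^2/2$ if $f\in H'$. Since $p$ is bounded below on $\B$, each summand has $k$th absolute moment at most $k!\,C^k\Delta^2$ for $k\ge2$. By Bernstein's inequality, the test discards a hypothesis containing $f$ with probability at most $2e^{-cn\Delta^2}$. We run all these tests. For large $C_0$, with probability at least $1-1/n$, no hypothesis containing $f$ is discarded.

Let $\hat f_s(x)$ be the largest $a$ such that $(N,a)$ survives for some $N\in\N_x$, or zero if there is none. Work on the above event and let $x\in\Sym_s(f)$. Then $f$ lies in a surviving $H(N,a)$ with $N\in\N_x$ and $|a-f(x)|\le\theta\eps/8$. If $N'\in\N_x$ and $|a'-a|\ge2\eps$, then Proposition \ref{prop:mod} applies to any two members of $H(N,a)$ and $H(N',a')$. These hypotheses were therefore tested against each other, and the second was discarded. Hence $|\hat f_s(x)-f(x)|\le3\eps_s$.

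To adapt to $s$, let $I_j(x)=[\hat f_j(x)-3\eps_j,\hat f_j(x)+3\eps_j]$. Take the least $k$ for which $\bigcap_{j=k}^dI_j(x)$ is non-empty, and let $\hat f(x)$ be its midpoint, truncated to $[-L,L]$. With probability at least $1-d/n$, we have $f(x)\in I_j(x)$ whenever $x\in\Sym_s(f)$ and $j\ge s$. Then $k\le s$ and $|\hat f(x)-f(x)|\le6\eps_s$. The complementary event adds $O(1/n)$ to the risk.

For the oracle, restrict $\N_x$ to the elements within $\tau$ of the given orbit, and use the case $O=O'$ of Proposition \ref{prop:mod}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:maxmin}]
Let $O,O'$ be local orbits at $x\in\Omega$. Put $f_0=(h-\dist(\cdot,O))_+$ and $f_1=\min(f_0,\dist(\cdot,O'))$. These are $1$-Lipschitz, with $f_0=h$ on $O$ and $f_1=0$ on $O'$. They differ by at most $h$, and only on $O^h\cap O'^h$. Since $\kappa$ is the same for all $\beta\le1$, Proposition \ref{prop:mod} with $\beta=1$ gives $\mu(O^h\cap O'^h)\ge ch^\kappa$.

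Each of the at most $n^C$ sets used to define $\tilde f$ on $\Omega$ therefore has mass at least $ch^\kappa$. By Chernoff's inequality and the Gaussian tail bound, with probability at least $1-1/n$ each contains at least $cnh^\kappa$ observations, whose mean noise is at most $C(\log n/(nh^\kappa))^{1/2}=Ch^\beta$ in absolute value.

Suppose that $f$ is constant on a local orbit $O$ at $x$, and that $N_*\in\N_x$ is within $h$ of $O$. Then $|f-f(x)|\le L(3h)^\beta$ on $N_*^{2h}$. So every entry in row $N_*$ and in column $N_*$ of the array $\bar Y$ on $\N_x\times\N_x$ is within $Ch^\beta$ of $f(x)$. The max--min value lies between the minimum of that row and the maximum of that column.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coh}]
(a) Let $\Pi_z$ be the projection onto $\mathfrak v_z$. Take $Z\sim U(\B)$ and, independently, $\xi$ uniform on a small ball about $0$ in $\mathfrak g$. Put $O=O(Z,\mathfrak v_Z)$ and $X=\exp(\Pi_Z\xi)\cdot Z\in O$. If the ball is small enough in terms of $K$, then for each $\xi$ the map $z\mapsto\exp(\Pi_z\xi)\cdot z-z$ is $\frac12$-Lipschitz and bounded by $\frac12$ on $\B$. By the contraction principle, each $y\in\Omega$ equals $\exp(\Pi_z\xi)\cdot z$ for some $z\in B(y,\frac12)$. Hence $\PP(X\in B(y,h))\ge ch^d$. Given $Z$, this event has probability at most $Ch^{d-s}$, because $\zeta\mapsto\exp(\zeta)\cdot Z$ is uniformly bi-Lipschitz near $0$ in $\mathfrak v_Z$. It has probability zero unless $O$ meets $B(y,h)$. This proves (\ref{eq:coh}).

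(b) Let $h$ be small. By (\ref{eq:coh}) and a union bound over an $h$-net of $\Omega$, there are $M\le Ch^{-s}\log(1/h)$ local orbits on which $f$ is constant and whose union comes within $2h$ of each point of $\Omega$. For each of them, record a nearest element of an $h^b$-net from (G1), and the value of $f$ rounded to a multiple of $h^\beta$. There are at most $\exp(Ch^{-s}\log^2(1/h))$ possible records.

If $f$ and $f'$ have the same record, then $g=f-f'$ is $O(h^\beta)$ on the orbits chosen for $f$. Any point of $\Omega$ lies in a ball $W\subseteq\Omega$ of radius $Rh$, where $R\ge2$ is a constant. Let $Q$ be the Taylor polynomial of $g$ at its centre. Equivalence of norms on polynomials gives
\[
\sup_W|Q|\le C_Rh^\beta+2h\sup_{W^{2h}}|\nabla Q|\le C_Rh^\beta+\frac CR\sup_W|Q| .
\]
Taking $R$ large shows that $|g|\le Ch^\beta$ on $\Omega$. Choose one function for each record, and use least squares over these functions with the observations in $\Omega$. Lemma \ref{lem:ls}, applied to the functions multiplied by $\mathbf 1_\Omega$, bounds the risk by $C(h^{2\beta}+n^{-1}h^{-s}\log^2(1/h))$. Take $h=(\log^2n/n)^{1/(2\beta+s)}$.
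\end{proof}

\subsection{Proofs in Section 4}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\delta>0$ be small.

\medskip\noindent\textbf{Step 1: one block.} Let $e_1,\dots,e_4\in\{0\}\times\RR^3\subset\RR^{m+3}$ be unit vectors at the vertices of a regular tetrahedron. They sum to zero, and $\langle e_j,e_l\rangle=-1/3$ for $j\ne l$. Let $P$ be the set of points of $4\sqrt\delta\,\ZZ^m\times\{0\}$ with norm at most $1/(2\sqrt m)$, so that $|P|\asymp\delta^{-m/2}$. For $p\in P$ and $y\in\RR^{m+3}$, put
\begin{equation}\label{eq:q}
q_{p,j}(y)=|y-p-6e_j|^2-36=|y-p|^2-12\langle e_j,y\rangle,\qquad Q_j=\min_{p\in P}q_{p,j}.
\end{equation}
A point of $P$ nearest to $y$ attains all four minima. Define the open \emph{cell} $C_p=\{y:q_{p,j}(y)<\delta\text{ for all }j\}$. Since $\sum_jq_{p,j}(y)=4|y-p|^2$, on $C_p$ we have
\begin{equation}\label{eq:cell}
|y-p|^2<\delta,\qquad q_{p,j}(y)>-3\delta,\qquad|\langle e_j,y\rangle|<\delta/3 .
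\end{equation}
Thus the cells are disjoint, each has volume at most $C\delta^{m/2+3}$, and their union is $\{\max_jQ_j<\delta\}$.

Let $|y|\le1$, let $p\in P$ be nearest to $y$, and let $l\in\{1,2,3,4\}$. Let $S_l(y)$ be the orbit of $y$ under the rotations of $\RR^{m+3}$ that fix the three points $p+6e_j$, $j\ne l$. It has three properties.
\begin{enumerate}[(B1)]
\item \emph{It is a sphere of codimension $3$ with radius in $[1,8]$.} Indeed, the radius is the distance from $y$ to the plane through the three points, and $\langle e_l,\cdot\rangle=-2$ on this plane.
\item \emph{For $j\ne l$ we have $Q_j\le Q_j(y)$ on $S_l(y)$.} Indeed $Q_j\le q_{p,j}$, and $q_{p,j}$ has the constant value $Q_j(y)$ on $S_l(y)$.
\item \emph{If $y\in C_p$, then $S_l(y)$ meets no other cell.} Suppose that $y'\in S_l(y)\cap C_{p'}$ with $p'\ne p$, and take $j\neq l$. Since $|p-p'|\ge4\sqrt\delta$, (\ref{eq:cell}) gives the contradiction
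\[
4\delta>q_{p,j}(y')-q_{p',j}(y')=|y'-p|^2-|y'-p'|^2>9\delta-\delta .
\]
\end{enumerate}

\noindent\textbf{Step 2: holding three functions fixed.} Write $x=(x_1,\dots,x_m,x_0)$, where $x_1,\dots,x_m\in\RR^{m+3}$ and $x_0$ holds any remaining coordinates. Let $g_j(x)$ be the truncation to $[0,1]$ of
\[
\delta^{-1}\max_{1\le i\le m}Q_j(x_i).
\]
Each $g_j$ is $C/\delta$-Lipschitz on $\RR^d$, because this is true of the truncation of each $q_{p,j}/\delta$.

Given $x\in\Omega$ and $l$, define an orbit $O_l(x)$ as follows. For each $j\ne l$, choose a block attaining the maximum in $g_j(x)$ and keep it fixed. Let every other block $x_i$ range over $S_l(x_i)$, and let $x_0$ range freely. At most three blocks are fixed, so by (B1) the codimension is at most $3m+3m\le s$. By (B2), the moving blocks never exceed the fixed ones. Therefore
\begin{equation}\label{eq:three}
g_j\text{ is constant on }O_l(x)\text{ for all }j\ne l .
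\end{equation}

\noindent\textbf{Step 3: the game.} Define
\[
M(x)=\begin{pmatrix}1-g_1(x)&g_2(x)\\ g_3(x)&1-g_4(x)\end{pmatrix},\qquad
F^-=\max_u\min_vM_{uv},\qquad F^+=\min_v\max_uM_{uv}.
\]
Let $\mathcal A$ be the set where both diagonal entries strictly exceed both off-diagonal entries. Let $\mathcal A'$ be the set where the reverse holds. By Lemma \ref{lem:game}, outside $\mathcal A\cup\mathcal A'$ there is a saddle point, and so $F^-=F^+$. The function
\[
\Gamma=\big(\min(M_{11},M_{22})-\max(M_{12},M_{21})\big)_+
\]
is positive exactly on $\mathcal A$, where it equals $F^+-F^-$.

On $\mathcal A$ all four $g_j$ are less than $1$, so every block lies in a cell. Hence $\mathcal A$ is the disjoint union of the open sets
\[
\mathcal A_{\mathbf p}=\{x\in\mathcal A:\ x_i\in C_{p_i}\text{ for }1\le i\le m\},\qquad\mathbf p\in P^m .
\]
For $\omega\in\{0,1\}^{P^m}$, put
\begin{equation}
F_\omega=F^-+\sum_{\mathbf p}\omega_{\mathbf p}\,\Gamma\,\mathbf 1_{\mathcal A_{\mathbf p}} .
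\end{equation}
So $F_\omega=F^+$ on the sets selected by $\omega$, and $F_\omega=F^-$ elsewhere. It takes values in $[0,1]$. It is $C/\delta$-Lipschitz, since $\Gamma$ vanishes on the boundary of each $\mathcal A_{\mathbf p}$. As $\beta\le1$, the function $f_\omega=\eps F_\omega$ lies in $\F$ when $\eps=c\delta^\beta$ with $c$ small.

\medskip\noindent\textbf{Step 4: every point is symmetric.} Let $x\in\Omega$. By (\ref{eq:three}), we can hold any three entries of $M$ fixed along an orbit through $x$. Any three entries include a diagonal and an off-diagonal one, so such an orbit cannot meet both $\mathcal A$ and $\mathcal A'$. We choose the entries using Lemma \ref{lem:game}.
\begin{itemize}
\item If $x\notin\mathcal A\cup\mathcal A'$, fix the row and column of a saddle point. It remains a saddle point along the orbit, so $F^-=F_\omega=F^+$ is constant there.
\item If $x\in\mathcal A'$, fix three entries that determine $F^-$. The orbit avoids $\mathcal A$, so $F_\omega=F^-$ is constant on it.
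\item If $x\in\mathcal A_{\mathbf p}$, let $F=F^+$ when $\omega_{\mathbf p}=1$ and $F=F^-$ otherwise. Fix three entries that determine $F$. The orbit avoids $\mathcal A'$, and by (B3) it avoids every $\mathcal A_{\mathbf p'}$ with $\mathbf p'\ne\mathbf p$. Each of its points therefore lies in $\mathcal A_{\mathbf p}$ or has $F^-=F^+$. So $F_\omega=F$ is constant on it.
\end{itemize}
Thus $f_\omega\in\F_s$ for every $\omega$.

\medskip\noindent\textbf{Step 5: the risk.} Put $N=|P|^m\asymp\delta^{-m^2/2}$. At the point $(\mathbf p,0)\in B(0,\frac12)$ all $g_j$ vanish and $\Gamma=1$. Hence $\Gamma\ge1/2$ on a ball $B_{\mathbf p}\subseteq\mathcal A_{\mathbf p}\cap\Omega$ about this point. Take
\begin{equation}\label{eq:design}
\mu=\frac12U(\B)+\frac1{2N}\sum_{\mathbf p}U(B_{\mathbf p})\in\mathcal P .
\end{equation}
The bound on the volume of a cell gives $\mu(\mathcal A_{\mathbf p})\le C/N$. Choose $\delta=n^{-1/(2\beta+m^2/2)}$, and make the constant in $\eps$ small enough that $n\eps^2\mu(\mathcal A_{\mathbf p})\le1$. Lemma \ref{lem:assouad}, with $\nu$ the restriction of $\mu$ to $\Omega$, gives $R_n(s)\ge\eps^2/64$.
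\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Since $s\le d$, we have $d\ge36$. Take $m=\lfloor\sqrt d\rfloor-2$ in Theorem \ref{thm:main}. Then $6m\le s$, $m(m+3)\le d$ and $m^2/2\ge d/2-3\sqrt d$. The upper bound follows from Proposition \ref{prop:maxmin}, because $\kappa\le d/2+s$ when $\beta\le1$.
\end{proof}

\begin{rem}[Rotations about a Fixed Point]\label{rem:so}
Let $m$ be maximal with $m(m+4)\le d$, and add one coordinate to each block, keeping the formulae (\ref{eq:q}). Let $o$ be the point at $-7$ on the new axis, and use the rotations that fix $o$ as well as the three points $p+6e_j$. A point in the affine span of these four has new coordinate $-7\tau$ and $\langle e_l,\cdot\rangle=-2(1-\tau)$ for some $\tau$, so its norm is at least $14/9$. The spheres $S_l(y)$ now have codimension $4$ and radius at least $1/2$, and (B2) and (B3) are unchanged. Keep the at most $2m+4$ remaining coordinates fixed. The orbits then have codimension at most $9m+4\le9\sqrt d$. So the lower bound $d/2-O(\sqrt d)$ also holds for $s\ge9\sqrt d$ and the group $SO(d)$ of rotations about $(o,\dots,o,0)$.
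\end{rem}

In the remaining proofs, $\chi$ denotes a smooth radial function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. We use it in any dimension, and $\chi=1$ in dimension zero.

\begin{proof}[Proof of Theorem \ref{thm:point}]
(a) Put $h=n^{-1/(2\beta+\kappa)}$. We construct $F_0,F_1$ of $\beta$-H\"older norm $O(h^{-\beta})$, with $F_0=0$ on an orbit $O$ and $F_1=1$ on an orbit $O'$. Both orbits pass through $0$ and have codimension at most $s$. We also arrange that $|F_1-F_0|\le1$, with support of volume $O(h^\kappa)$. The result then follows from Lemma \ref{lem:assouad}, applied to $ch^\beta F_0$ and $ch^\beta F_1$ with $\nu$ the point mass at $0$.

If $2s\ge d$, write $x=(u,v)\in\RR^s\times\RR^{d-s}$. Take $F_0=1-\chi(u/h)$ and $F_1=F_0+\chi(u/h)\chi(v/h)$, with $O=\{u=0\}$ and $O'=\{v=0\}$.

If $2s<d$, write $x=(u,v,y)$ with $u,v\in\RR^{s-1}$ and $y=(z,t)\in\RR\times\RR^{d-2s+1}$. Take
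\[
O=\{u=0,\ z=0\},\qquad O'=\{v=0,\ |y|^2=2z\}.
\]
The first is a flat, and the second is the product of a flat and a unit sphere. With $T=h^{b/(b+1)}$, define
\begin{align*}
\psi(y)&=(1-\chi(y/T))\,\frac{2z}{|y|^2}, & \zeta(y)&=\chi(y/T)\,\chi\big(z/(2h)\big),\\
F_0&=\psi(y)+\zeta(y)\big(1-\chi(u/h)\big), & F_1&=F_0+\zeta(y)\chi(u/h)\chi(v/h).
\end{align*}
Clearly $F_0=0$ on $O$. On $O'$, the bound $|y|\le2T$ implies $0\le z\le2T^2\le2h$. So $\zeta=\chi(y/T)$ and $F_1=\psi+\zeta=1$ there. The support of $F_1-F_0$ has volume $O(h^{2s-1}T^{d-2s+1})=O(h^\kappa)$.

The derivatives of order $k$ of $\psi$ are $O(T^{-1-k})$, and those of the other terms are $O(h^{-k})$. For $\beta\ge1$ we have $T^{-1-\beta}=h^{-\beta}$, which gives the required H\"older norms. For $\beta<1$ both functions are $C/h$-Lipschitz, and we truncate them to $[0,1]$. This gives the required norms and preserves the other properties.

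(b) Use Steps 1--4 of the proof of Theorem \ref{thm:main} with the single block $\RR^{d-3}\times\RR^3$ and $P=\{0\}$. Now (B2) holds with equality, so the block need not be kept fixed, and the orbits have codimension $3$. We obtain two members of $\F_3$ that differ by $\eps=c\delta^\beta$ at $0$, and by at most $\eps$ everywhere. They agree outside a cell of volume $O(\delta^{(d-3)/2+3})$. Take $\delta=n^{-1/(2\beta+(d+3)/2)}$ and apply Lemma \ref{lem:assouad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Write $x=(t,u,z)\in\RR^{d-2}\times\RR\times\RR$. For small $h$ and any $N\le ch^{1-d/2}$, choose a set $P$ of $N$ points in the ball of radius $1/2$ in $\RR^{d-2}$, at mutual distance at least $20\sqrt h$. Let $\varphi:\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. With $\eps=ch^\beta$, define
\[
\psi_p=\eps\,\big(1-\varphi(z/h)\big)\,\chi\Big(\frac{t-p}{3\sqrt h}\Big)\chi\Big(\frac uh\Big)\chi\Big(\frac z{2h}\Big),\qquad
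f_\omega=\eps\,\varphi(z/h)+\sum_{p\in P}\omega_p\psi_p .
\]
The support of $\psi_p$ lies in $\{|t-p|\le6\sqrt h,\ |u|\le2h,\ -4h\le z\le2h\}$. These sets are disjoint, so $f_\omega\in\F$ for small $c$. We have $\psi_p=\eps$ on $B_p=\{|t-p|\le\sqrt h,\ |u|\le h,\ 0\le z\le h\}$.

For a unit vector $w$ in the $(u,z)$-plane, let $\Sigma(x,w)$ be the unit sphere centred at $x+w$ in the hyperplane $x+\RR^{d-2}+\RR w$. It has codimension $2$. A point $(t',u',z')$ on it has $(u',z')=(u,z)+\tau w$, with $\tau\ge0$ and $|t'-t|^2\le2\tau$. The function $f_\omega$ is symmetric at $x$ in each of the following cases.
\begin{itemize}
\item If $x\in B_p$ and $\omega_p=1$, take $w=(0,1)$. While $z'\le2h$ we have $|t'-p|\le3\sqrt h$, so the three cut-offs in $\psi_p$ equal $1$. Thus $f_\omega=\eps$ on $\Sigma(x,w)$.
\item If $x\in B_p$ and $\omega_p=0$, take $w=(0,-1)$. While $z'\ge-4h$ we have $|t'-p|\le5\sqrt h$, so the sphere meets no other support. Thus $f_\omega=0$ on it.
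\item If $|u|>2h$ or $|z|>4h$, then $f_\omega$ is constant on $x+\RR^{d-2}$.
\item If $|u|\le2h$ and $\dist(t,P)>9\sqrt h$, take $w=(1,0)$. While $|u'|\le2h$ we have $|t'-t|<3\sqrt h$, so the sphere meets no support. As $z$ is constant on it, so is $f_\omega$.
\end{itemize}
Hence $\Omega\setminus\Sym_2(f_\omega)$ is disjoint from every $B_p$ and has volume at most $CNh^{1+d/2}$.

Take the design (\ref{eq:design}) with these sets $B_p$. Each support then has mass at most $C/N$. If $nh^{2\beta}\le CN$ and the constant in $\eps$ is small, Lemma \ref{lem:assouad} bounds the risk on $\bigcup_pB_p$ below by $ch^{2\beta}$.

For the first claim of (a), take $N\asymp h^{1-d/2}$ and $h=n^{-1/(2\beta+d/2-1)}$. For the uniform design, take $N\asymp h^{1-d/2}$ and $h=n^{-1/D}$. Each support and each $B_p$ then has mass of order $h^{1+d/2}$, and Lemma \ref{lem:assouad} gives the bound $cNh^{D}\asymp h^{2\beta+2}$.

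For (b), take $h=c_1n^{-(1+A)/D}$ and $N=\lceil nh^{2\beta}\rceil$. Since $d\ge4\beta A$, we have $nh^{2\beta}\to\infty$. Thus $Nh^{1+d/2}\le2c_1^Dn^{-A}$, and the exceptional set has mass at most $n^{-A}$ for small $c_1$. Finally, $Nh^{d/2-1}=O(n^{-A+2(1+A)/D})$ tends to zero because $D>4$ and $A\ge1$, so this choice of $N$ is allowed.
\end{proof}

\appendix
\section{Useful Lemmas}

These facts are standard, and we record the forms that we use.

\begin{Lem}\label{lem:poly}
There is $\alpha=\alpha(d,\beta)>0$ with the following property. Let $W$ be a ball in an affine subspace of $\RR^d$. Suppose that $|g|\ge\lambda$ at its centre, and that $g$ is within $\lambda/8$ on $W$ of a polynomial of degree at most $\lceil\beta\rceil$. Then $|g|\ge\lambda/4$ on a fraction at least $\alpha$ of $W$.
\end{Lem}

\begin{proof}
Rescale $W$ to a unit ball, and call the polynomial $Q$. Then $\sup_W|Q|\ge7\lambda/8$, and $\sup_W|\nabla Q|\le C\sup_W|Q|$ by equivalence of norms. So $|Q|\ge7\lambda/16$ at all points of $W$ within a fixed distance of a maximiser of $|Q|$.
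\end{proof}

\begin{Lem}\label{lem:game}
A real $2\times2$ matrix $M$ has a saddle point, that is, an entry minimal in its row and maximal in its column, unless both entries of one diagonal strictly exceed both entries of the other. Moreover, for each of $\max_u\min_vM_{uv}$ and $\min_v\max_uM_{uv}$ there are three entries such that no change to the fourth alters that value.
\end{Lem}

\begin{proof}
Suppose that there is no saddle point. Exchanging columns if necessary, assume $M_{11}\ge M_{12}$. Excluding saddle points at $M_{12}$, $M_{22}$, $M_{21}$ and $M_{11}$ in turn gives $M_{22}>M_{12}$, $M_{22}>M_{21}$, $M_{11}>M_{21}$ and $M_{11}>M_{12}$. The max--min value is determined by an optimal row together with a smallest entry of the other row. The min--max value is determined by an optimal column together with a largest entry of the other column.
\end{proof}

\begin{Lem}[Assouad]\label{lem:assouad}
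Let $f_\omega=f_0+\sum_{j=1}^N\omega_j\psi_j$ for $\omega\in\{0,1\}^N$. Suppose that the sets $S_j=\{\psi_j\ne0\}$ are disjoint and that $n\int\psi_j^2\dd\mu\le1$ for each $j$. Then for any estimator and any finite measure $\nu$,
\[
\max_\omega\EE_\omega\int(\hat f-f_\omega)^2\dd\nu\ge\frac18\sum_j\int\psi_j^2\dd\nu .
\]
\end{Lem}

\begin{proof}
If $\omega$ and $\omega'$ differ only at $j$, the two laws of the data have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Since $(\hat f-f_\omega)^2+(\hat f-f_{\omega'})^2\ge\psi_j^2/2$, the two risks on $S_j$ sum to at least $\frac14\int\psi_j^2\dd\nu$. Average over $\omega$ and sum over $j$.
\end{proof}

\begin{Lem}[{\citealp[Lemma 4]{sh}}]\label{lem:ls}
Let $f$ and all members of a finite class $\mathcal H$ be bounded by $L$. For any design $\mu$, a least squares estimator $\hat f$ over $\mathcal H$ satisfies
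\[
\EE\int(\hat f-f)^2\dd\mu\le C\Big(\min_{f'\in\mathcal H}\|f'-f\|_\infty^2+\frac{1+\log|\mathcal H|}n\Big),
\]
where $C$ depends only on $L$.
\end{Lem}

\end{document}
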